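# A Swapping Proof of the Survivorship Bias Formula for Cellular Lineage Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A growing population of cells over-represents fast divisions, so statistics collected from its lineage tree have to be corrected. Nakashima, Sughiyama and Kobayashi showed that, when all divided cells are sampled, the division times follow the retrospective law while the state transitions follow the forward law. Existing proofs of such results pass through the long-time limit of a renewal process or of a tagged cell. We give a self-contained proof that needs no such limit. It rests on one symmetry: swapping two division times along a lineage does not change the time at which its last cell divides. For expected counts, this gives the theorem in a few lines. Together with the strong law for bounded martingale differences, it gives almost sure convergence. The result covers every irreducible finite-state model, with arbitrary division time laws, and continuous-state models under boundedness conditions.

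## 1. Introduction

Time-lapse imaging records a population of cells as a tree whose edge lengths are division times. When the recording stops, slow cells are less likely than fast ones to have finished their cycle. The observed division times are therefore biased, an effect studied since Powell (1). Nakashima, Sughiyama and Kobayashi (2) determined this bias for cells with heritable states. Their main theorem concerns *tree sampling*, which uses every cell that has divided. It says that the empirical division time distribution tends to the exponentially tilted law $\pi_B$ of the retrospective process (3), and that the empirical transition matrix tends to the unbiased matrix $\mathbb T_F$. Their Lineage EM algorithm is built on this fact.

A proof has to overcome two difficulties: the sample is selected by the very times being measured, and its size is random. The proof in (2) employs the many-to-one formulae of (4, 5). For cells without states, Hoffmann and Olivier (4) carry out this approach through the ergodicity of a tagged cell and second-moment estimates. Another route is the theory of general branching processes (6–8). The shortest almost sure treatment of finitely many states that we know is that of Iksanov and Meiners (9, Theorem 2.7). They embed a single-type process by means of optional lines and invoke Nerman's ratio theorem (7, Theorem 6.3), which itself rests on the key renewal theorem. Lattice division times then need separate treatment. Abstract state spaces are handled by Markov renewal theory (8).

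We show that none of these limit theorems is needed. Whether a cell has divided by time $t$ depends on the division times along its lineage only through their sum. Its own division time may therefore be swapped with that of any ancestor in the same state, and hence replaced by an average over many ancestors.

The ingredients have precedents. Symmetry of increments underlies the Hewitt–Savage law and probabilistic proofs of the Choquet–Deny theorem (10, 11). Listing individuals by birth time is a device of Nerman (7). Lemma 1 uses the bracketing argument of the Glivenko–Cantelli theorem, and Lemma 2 uses Fisher's reproductive value (12). The contribution here is to combine them into a direct proof.

After fixing the model (Section 2), we state the theorem for expected counts and for a single tree, and prove the first form (Section 3). We then prove the second form, independently of the first (Section 4). Finally, we treat other numbers of daughters, cell death and retrospective sampling (Section 5).

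## 2. Branching model of division and state inheritance

**A. Forward process.** A root cell with state $x_0\in\Omega$ is born at time $0$. A cell in state $x$ lives for a time $\tau\in(0,\infty)$ drawn from $\pi_F(\tau|x)$ and then splits in two. The daughters draw their states from $\mathbb T_F(\cdot|x)$, independently of each other and of $\tau$.

As in (2), $\sum_x$ denotes integration against a reference measure $\nu$ on $\Omega$, which is counting measure in the discrete case. The densities $\pi_F(\tau|x)$ are jointly measurable and are taken with respect to any $\sigma$-finite measure $d\tau$. For discrete $\Omega$ this allows arbitrary division time laws, including laws with atoms.

**B. Retrospective process.** The growth rate $\lambda>0$ and the eigenvector $u>0$ satisfy

$$\sum_{x'}u(x')\,\mathbb T_F(x'|x)\,Z(x)=u(x),\qquad Z(x):=2\int e^{-\lambda\tau}\pi_F(\tau|x)\,d\tau. \tag{1}$$

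They exist if $\Omega$ is finite and $\mathbb T_F$ is irreducible. Indeed, the Perron–Frobenius eigenvalue of $\mathbb T_F(x'|x)Z(x)$ falls continuously from $2$ to $0$ as $\lambda$ runs from $0$ to $\infty$. Define the probability kernels

$$\pi_B(\tau|x):=\frac{2e^{-\lambda\tau}\pi_F(\tau|x)}{Z(x)},\qquad \mathbb T_B(x'|x):=\frac{u(x')\mathbb T_F(x'|x)Z(x)}{u(x)}. \tag{2}$$

They satisfy

$$2e^{-\lambda\tau}\pi_F(\tau|x)\,\mathbb T_F(x'|x)\,u(x')=u(x)\,\pi_B(\tau|x)\,\mathbb T_B(x'|x). \tag{3}$$

The *retrospective process* is a Markov chain $X_1,X_2,\dots$ with kernel $\mathbb T_B$, together with durations $\sigma_j\sim\pi_B(\cdot|X_j)$ that are independent given the chain. We write $\mathbb P_B$ and $\mathbb E_B$ for its law and expectation, and set $S_k=\sigma_1+\dots+\sigma_k$.

**C. Tree sampling.** Cell $i$ has state $x_i$ and division time $\tau_i$. Let $\mathcal D(t)$ be the set of cells that have divided by time $t$, and let $\mathcal D_x(t)$ be those among them in state $x$. The empirical distributions are

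$$\pi_{\rm emp}(\cdot|x)=\frac{1}{|\mathcal D_x(t)|}\sum_{i\in\mathcal D_x(t)}\delta_{\tau_i},\qquad \mathbb T_{\rm emp}(x'|x)=\frac{\#\{\text{daughters in state }x'\text{ of cells in }\mathcal D_x(t)\}}{\#\{\text{daughters of cells in }\mathcal D_x(t)\}}. \tag{4}$$

## 3. Limits of the empirical distributions under tree sampling

The theorem of (2) reads $\pi_{\rm emp}\to\pi_B$ and $\mathbb T_{\rm emp}\to\mathbb T_F$. We work from the main text of (2), which specifies neither hypotheses nor a mode of convergence, and we have not consulted its supplement. Some hypotheses are necessary: otherwise a state might occur only at the root, or infinitely many cells might be born in finite time. We state ours explicitly and prove convergence both of expected counts and almost surely.

The one probabilistic estimate we quote is Azuma's inequality (13). For martingale differences with $|\xi_i|\le1$,

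$$\mathbb P(|\xi_1+\dots+\xi_n|>\varepsilon n)\le 2e^{-\varepsilon^2n/2}. \tag{5}$$

By Borel–Cantelli, $\xi_1+\dots+\xi_n=o(n)$ almost surely. We call this the *strong law*.

**A. Expected counts.** The swap is easiest to see for expectations.

**Theorem 1.** *Let $\Omega$ be finite or countable. Suppose that the retrospective process started at $x_0$ reaches $x$ almost surely and returns to $x$ in finite mean time. Then, for every bounded measurable $f$,*

$$\frac{\mathbb E\sum_{i\in\mathcal D_x(t)}f(\tau_i)}{\mathbb E|\mathcal D_x(t)|}\longrightarrow\int f(\tau)\,\pi_B(\tau|x)\,d\tau\qquad(t\to\infty).$$

*The corresponding ratio of expectations for $\mathbb T_{\rm emp}(x'|x)$ equals $\mathbb T_F(x'|x)$.*

The hypothesis holds in every irreducible finite-state model, since $\mathbb T_B$ is then irreducible and $\pi_B$ has finite mean.

*Proof.* Given a mother's state, her daughters' states are independent of when she divides. This gives the second claim.

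For the first, let $\rho_n$ be the duration of the $n$th visit of the retrospective process to $x$, and let $R_n$ be the time at which this visit ends. Put $w_n(t)=e^{-\lambda(t-R_n)}\mathbf 1\{R_n\le t\}$. Multiplying Eq. [3] along a lineage and summing over generations gives

$$e^{-\lambda t}\,\mathbb E\sum_{i\in\mathcal D_x(t)}f(\tau_i)=\frac{u(x_0)Z(x)}{2u(x)}\sum_{n\ge1}\mathbb E_B[f(\rho_n)\,w_n(t)].$$

The gaps $R_{n+1}-R_n$ are i.i.d. and positive, so the expected number of $R_n$ in any unit interval is at most a constant $C$. In particular, $U(t):=\sum_n\mathbb E_Bw_n(t)$ is finite. The probability that $R_1\le t$ and no $R_n$ lies in $(t-a,t]$ is at most $C\sum_{j\ge a}\mathbb P_B(R_2-R_1>j)$. The gaps have finite mean, so this is below $1/2$ for a large integer $a$. Hence $\liminf U(t)\ge e^{-\lambda a}/2$.

Subtracting a constant and rescaling, assume that $\int f\pi_B(\cdot|x)\,d\tau=0$ and $|f|\le1$. Given the states, $\rho_1,\dots,\rho_n$ are i.i.d. with law $\pi_B(\cdot|x)$, and swapping two of them leaves $R_n$ unchanged. We may therefore replace $f(\rho_n)$ by $\bar f_n=\frac1n\sum_{j\le n}f(\rho_j)$, which yields

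$$\Big|\sum_n\mathbb E_B[f(\rho_n)w_n(t)]\Big|\le\varepsilon U(t)+\sum_n\mathbb E_B\big[w_n(t);\,|\bar f_n|>\varepsilon\big].$$

Each term of the last sum tends to $0$ and is at most $2e^{-\varepsilon^2n/2}$, so the sum tends to $0$. Divide by $U(t)$ and let $\varepsilon\to0$. ∎

**B. A single tree.** For almost sure convergence, $\Omega$ may be discrete or continuous. We assume:

- **(A1)** $\nu(\Omega)<\infty$ and $\mathbb T_F$ is bounded.
- **(A2)** $\sup_x\int_{(0,\delta]}\pi_F(\tau|x)\,d\tau\to0$ as $\delta\to0$.
- **(A3)** Eq. [1] holds with $\lambda>0$ and $0<\inf u\le\sup u<\infty$.

All three hold automatically in an irreducible finite-state model. They also hold on a compact $\Omega\subset\mathbb R^d$ with Lebesgue measure when $\mathbb T_F$ and $u$ are continuous and $\pi_F(\cdot|x)$ is weakly continuous in $x$.

In a continuous space no state need occur twice, so Eq. [4] has to be read through test functions. Parts (a) and (b) below do this.

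**Theorem 2.** *Assume (A1)–(A3). Each of the following holds almost surely as $t\to\infty$.*

*(a) If $q$ is bounded and measurable, and $\sum_{x'}q(x,x')\mathbb T_F(x'|x)=0$ for all $x$, then*
$$\frac1{|\mathcal D(t)|}\sum_{i\in\mathcal D(t)}\ \sum_{j\text{ daughter of }i}q(x_i,x_j)\to0.$$

*(b) If $g$ is bounded and measurable, and $\int g(x,\tau)\pi_B(\tau|x)\,d\tau=0$ for all $x$, then*
$$\frac1{|\mathcal D(t)|}\sum_{i\in\mathcal D(t)}g(x_i,\tau_i)\to0.$$

*(c) $t^{-1}\log|\mathcal D(t)|\to\lambda$.*

*(d) If $\Omega$ is finite and $\mathbb T_F$ is irreducible, then $\pi_{\rm emp}(\cdot|x)\to\pi_B(\cdot|x)$ weakly and $\mathbb T_{\rm emp}(x'|x)\to\mathbb T_F(x'|x)$ for all $x,x'$.*

## 4. Proof of the almost sure convergence

Below, $c$ and $C$ are positive constants that may change from line to line. By Eq. [1] and (A3), $c\le Z\le2$. Consequently,

$$\mathbb T_B\le C,\qquad \int e^{\lambda\tau}\pi_B(\tau|x)\,d\tau\le C. \tag{6}$$

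By (A2), we can fix $\delta>0$ such that every $\pi_F(\cdot|x)$ and every $\pi_B(\cdot|x)$ gives mass at most $1/4$ to $(0,\delta]$.

**A. Birth order and state-switching.** Let $N(t)=2|\mathcal D(t)|$ be the number of non-root cells born by time $t$. Clearly $N(t)\to\infty$. The expected number of cells with $n$ ancestors born by time $t$ is at most $e^{\theta t}(\frac12+2e^{-\theta\delta})^n$ for every $\theta>0$. Taking $\theta$ large shows that $N(t)<\infty$.

Label the cells $0,1,2,\dots$ in order of birth, breaking ties by a fixed ordering of the vertices of the tree. For $i\ge1$, let $b_i$ be the birth time of cell $i$ and $y_i$ the state of its mother. Cell $i$ is the earliest unlabelled daughter of cells $0,\dots,i-1$. Thus $b_i$ and $y_i$ are determined by $\mathcal F_{i-1}=\sigma(x_j,\tau_j:j<i)$, and given $\mathcal F_{i-1}$ the pair $(x_i,\tau_i)$ has density $\mathbb T_F(x|y_i)\pi_F(\tau|x)$.

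The double sum in (a) is $\sum_{i=1}^{N(t)}q(y_i,x_i)$. Its terms are bounded martingale differences, so the strong law proves (a).

**B. A renewal equation along the tree.** Define the smoothed birth count

$$B(x,t):=\sum_{i=1}^{N(t)}\mathbb T_F(x|y_i)=2\sum_{i\in\mathcal D(t)}\mathbb T_F(x|x_i). \tag{7}$$

It is nondecreasing in $t$ and vanishes for $t\le0$. Moreover, $B(x,t)\le CN(t)$ and $\sum_xB(x,t)=N(t)$.

**Lemma 1.** *For each bounded measurable $f$, almost surely,*

$$\sum_{i\in\mathcal D(t)}f(x_i,\tau_i)=\sum_x\int f(x,\tau)\,B(x,t-\tau)\,\pi_F(\tau|x)\,d\tau+o(N(t)).$$

*Proof.* We may assume $0\le f\le1$. Put

$$F_i(a)=f(x_i,\tau_i)\mathbf 1\{\tau_i\le a\},\qquad G_i(a)=\sum_x\mathbb T_F(x|y_i)\int_{(0,a]}f(x,\tau)\pi_F(\tau|x)\,d\tau,$$

so that $G_i(a)=\mathbb E[F_i(a)|\mathcal F_{i-1}]$. Apart from the root, the claim is that $\sum_{i=1}^{N(t)}(F_i-G_i)(t-b_i)=o(N(t))$.

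By (A1), the conditional laws of all the $\tau_i$ are bounded by one finite measure, $C\sum_x\pi_F(\tau|x)\,d\tau$. Cut $[0,\infty)$ into finitely many pieces, each either a single point or an open interval of measure at most $\varepsilon$. For a piece $I$, let $F_i^I=\sup_{a\in I}F_i(a)$ and $\xi_i^I=F_i^I-\mathbb E[F_i^I|\mathcal F_{i-1}]$. Then

$$F_i(a)-G_i(a)\le\xi_i^I+\varepsilon\qquad(a\in I).$$

Since $b_i$ is nondecreasing, the indices with $t-b_i\in I$ form a block of consecutive integers in $[1,N(t)]$. The sum of $\xi_i^I$ over this block is a difference of two partial sums, hence $o(N(t))$ by the strong law. Adding over the pieces gives the upper bound $\varepsilon N(t)+o(N(t))$. Infima in place of suprema give the matching lower bound. Let $\varepsilon\to0$ along a sequence. ∎

We now discount by the growth rate. Put

$$H(t)=e^{-\lambda t}N(t),\qquad h(x,t)=e^{-\lambda t}u(x)B(x,t).$$

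Then $h\le CH$ and $\sum_xh\ge cH$. Monotonicity of $N$ and $B$ gives

$$H(t-s)\le e^{\lambda s}H(t),\qquad h(x,t-s)\le e^{\lambda s}h(x,t)\qquad(s\ge0). \tag{8}$$

Call $\varphi(x,t)$ *negligible* if $|\varphi|\le CH$ everywhere and $\varphi(x,t)=o(H(t))$ for almost every $x$. By Eqs. [6] and [8] and dominated convergence, the operator

$$P\varphi(x,t):=\sum_y\mathbb T_B(x|y)\int\varphi(y,t-\tau)\,\pi_B(\tau|y)\,d\tau$$

preserves both bounds of the form $|\varphi|\le CH$ and negligibility.

Apply Lemma 1 to $f(y,\tau)=2\mathbb T_F(x|y)$, multiply by $e^{-\lambda t}u(x)$, and use Eqs. [3] and [7]. We find that, almost surely,

$$h-Ph\ \text{ is negligible, and hence so is }\ h-P^kh\ \text{ for every }k. \tag{9}$$

For continuous $\Omega$, Fubini's theorem exchanges "almost surely" and "for almost every $x$" here. Right-continuity in $t$ supplies the measurability. From now on we fix a tree for which Eq. [9] and the instances of Lemma 1 used below hold.

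**C. A bound from the reproductive value.** For large $t$, the factor $e^{\lambda s}$ in the bound on $H$ can be replaced by a constant.

**Lemma 2.** *There is a constant $K$ such that $\limsup_{t\to\infty}H(t-s)/H(t)\le K$ for every $s\ge0$.*

*Proof.* With $dr$ denoting Lebesgue measure, let

$$W(t)=\sum_x\int\Big(\int_{t-\tau}^th(x,r)\,dr\Big)\pi_B(\tau|x)\,d\tau.$$

By Eq. [8], the inner integral is at most $e^{\lambda\tau}h(x,t)/\lambda$. For $\tau>\delta$ it is at least $\delta e^{-\lambda\delta}h(x,t-\delta)$. Therefore

$$cH(t-\delta)\le W(t)\le CH(t). \tag{10}$$

Since $\sum_x\mathbb T_B(x|y)=1$, Eqs. [8] and [9] give, for fixed $s$,

$$W(t)-W(t-s)=\int_{t-s}^t\sum_x(h-Ph)(x,r)\,dr=o(H(t)). \tag{11}$$

Thus $cH(t-s-\delta)\le W(t-s)\le(C+o(1))H(t)$, with $c$ and $C$ independent of $s$. Shifts smaller than $\delta$ are covered by Eq. [8]. ∎

**D. Swapping division times.** Start the retrospective process from $X_1\sim\nu/\nu(\Omega)$. The next lemma says that the total duration of a long lineage carries almost no information about its last division time.

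**Lemma 3.** *Let $g$ be as in (b), with $|g|\le1$. There are $\varepsilon_k\to0$ such that, for all measurable $\Phi$ with $|\Phi|\le1$,*

$$\big|\mathbb E_B[g(X_k,\sigma_k)\,\Phi(X_1,S_k)]\big|\le\varepsilon_k.$$

*Proof.* Fix $\eta>0$. Since $L^1(d\tau)$ is separable, $\Omega$ splits into countably many measurable classes within which the densities $\pi_B(\cdot|x)$ differ by at most $\eta$ in $L^1$. For discrete $\Omega$, one can take single states as classes and $\eta=0$.

Condition on $X_1,\dots,X_k$, and let $J_k$ be the set of $j\le k$ for which $X_j$ is in the class of $X_k$. For $j\in J_k$, swapping $\sigma_j$ and $\sigma_k$ preserves $S_k$ and changes the joint density of the durations by at most $2\eta$ in $L^1$. At a cost of $2\eta$, we may therefore replace $g(X_k,\sigma_k)$ by

$$\frac1{|J_k|}\sum_{j\in J_k}g(X_k,\sigma_j).$$

This average has conditional mean at most $\eta$ in absolute value and conditional variance at most $1/|J_k|$. The quantity in the lemma is thus at most $3\eta+\mathbb E_B|J_k|^{-1/2}$, whatever $\Phi$ is.

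It remains to show that $|J_k|\to\infty$ in probability. For a class $A$, the event $\{X_k\in A,\ |J_k|\le\ell\}$ occurs for at most $\ell$ values of $k$. Its probabilities are therefore summable in $k$ and tend to $0$. They are also at most $C\nu(A)$ by Eq. [6], so dominated convergence over the classes gives $\mathbb P_B(|J_k|\le\ell)\to0$. ∎

**E. Convergence of the division times.** We prove (b). The function $\tilde g(x,\tau)=g(x,\tau)Z(x)/(2u(x))$ is bounded and has mean zero under each $\pi_B(\cdot|x)$. Rescale $g$ so that $|\tilde g|\le1$. Lemma 1 and Eq. [2] give the first equality below. Replacing $h$ by $P^{k-1}h$, as Eq. [9] permits for each fixed $k$, gives the second:

$$\begin{aligned}\frac1{N(t)}\sum_{i\in\mathcal D(t)}g(x_i,\tau_i)&=\sum_x\int\tilde g(x,\tau)\,\frac{h(x,t-\tau)}{H(t)}\,\pi_B(\tau|x)\,d\tau+o(1)\\&=\nu(\Omega)\,\mathbb E_B\Big[\tilde g(X_k,\sigma_k)\,\frac{h(X_1,t-S_k)}{H(t)}\Big]+o(1).\end{aligned}$$

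Here the tree is fixed, and $\mathbb E_B$ acts only on the retrospective process.

By Lemma 2, the last fraction has upper limit at most $L:=CK$, a constant independent of $k$. By Eq. [8], it is dominated by $Ce^{\lambda S_k}$, which is integrable by Eq. [6]. Truncating it at $L$ therefore changes the expectation by $o(1)$. Lemma 3, applied to $\tilde g$, now gives

$$\limsup_{t\to\infty}\frac1{N(t)}\Big|\sum_{i\in\mathcal D(t)}g(x_i,\tau_i)\Big|\le\nu(\Omega)\,L\,\varepsilon_k.$$

Letting $k\to\infty$ proves (b).

**F. Growth rate and frequency of each state.** Lemma 1 with $f=2$, split at $\tau=\delta$, gives $N(t)\le\frac12N(t)+2N(t-\delta)+o(N(t))$. Hence

$$N(t-\delta)\ge N(t)/5\quad\text{for all large }t. \tag{12}$$

By Eqs. [10] and [12], $W(t)$ is comparable to $H(t)$. Eq. [11] then gives $W(n-1)/W(n)\to1$, so $\log H(n)=o(n)$. As $N$ is monotone, (c) follows.

For (d), choose $a$ such that every $\pi_F(\cdot|x)$ gives mass at least $1/2$ to $(0,a]$. Lemma 1 and Eq. [7] give

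$$|\mathcal D_x(t)|\ge\tfrac12B(x,t-a)-o(N(t))\ge\mathbb T_F(x|y)\,|\mathcal D_y(t-a)|-o(N(t)).$$

Every state $y$ leads to $x$ in at most $|\Omega|$ steps. Iterating along such paths and summing over $y$ gives $|\mathcal D_x(t)|\ge cN(t-|\Omega|a)-o(N(t))$. By Eq. [12], $\liminf|\mathcal D_x(t)|/N(t)>0$.

We may thus divide by $|\mathcal D_x(t)|$ instead of $|\mathcal D(t)|$ in (a) and (b). Take

$$q(y,y')=\mathbf 1\{y=x\}\big(\mathbf 1\{y'=x'\}-\mathbb T_F(x'|x)\big),$$

$$g(y,\tau)=\mathbf 1\{y=x\}\Big(\mathbf 1\{\tau\le r\}-\int_{(0,r]}\pi_B(\tau'|x)\,d\tau'\Big),\qquad r\in\mathbb Q_{>0}.$$

These countably many choices give (d) and complete the proof of Theorem 2. ∎

## 5. Application to other division rules and samplings

**A. Number of daughters and cell death.** It is noted in (2) that division need not be binary. Let the numbers of daughters $\kappa_i$ be i.i.d., independent of everything else, with finite mean $m>1$. Also let $\pi_F(\cdot|x)$ have total mass at most one, the missing mass being the probability of dying or being removed before division. Replace $2$ by $m$ in Eqs. [1]–[3], and assume (A1)–(A3). Then Theorem 2 holds almost surely on the event that the tree is infinite.

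The only new step is that the second equality in Eq. [7] and the identity $N=2|\mathcal D|$ become

$$B(x,t)=m\sum_{i\in\mathcal D(t)}\mathbb T_F(x|x_i)+o(|\mathcal D(t)|),\qquad N(t)=(m+o(1))|\mathcal D(t)|.$$

To see this, list the cells in order of division, padding the list with dummy cells if the tree is finite. Each $\kappa_i$ is independent of $x_i$ and of the earlier entries. Our strong law handles the truncated numbers $\min(\kappa_i,\ell)$. By the i.i.d. strong law, the remainders have limiting average $\mathbb E(\kappa_1-\ell)^+$, which tends to $0$ as $\ell\to\infty$.

The rest of Section 4 carries over with adjusted constants. One includes the $\kappa_j$ in the filtration, sets $F_i=0$ for a cell that never divides, and uses $1/(2m)$ in place of $1/4$ when choosing $\delta$. In the choice of $a$, a positive constant replaces $1/2$.

A death rate $\gamma(x)$ amounts to replacing $\pi_F(\tau|x)$ by $e^{-\gamma(x)\tau}\pi_F(\tau|x)$. The limiting division time law is then proportional to $\pi_F(\tau|x)e^{-(\lambda+\gamma(x))\tau}$. For growing populations satisfying (A1)–(A3), this is the formula conjectured in the discussion of (2). In the finite non-lattice case it can also be deduced from (9).

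**B. Retrospective sampling.** We defined $\pi_B$ and $\mathbb T_B$ by Eq. [2]. For completeness, we check that they describe the ancestry of a cell chosen uniformly among those alive at time $t$, in the binary model under (A1)–(A3). This is a standard counting argument; compare (14).

Let $g(x,\tau,x')$ satisfy $|g|\le1$ and have mean zero under $\pi_B(\tau|x)\mathbb T_B(x'|x)$ for each $x$. Call a cell with $n$ ancestors *atypical* if the sum of $g$ over the $n$ steps of its lineage exceeds $\varepsilon n$ in absolute value. By Eqs. [3] and [5], the expected number of atypical cells born by time $t$ is at most

$$\sum_n\min\big(2^n,\ Ce^{\lambda t-\varepsilon^2n/2}\big)=O(e^{(\lambda-c)t}),$$

as one sees by splitting the sum at $n=\lambda t/2$. By Theorem 2(c), the number of living cells is $|\mathcal D(t)|+1=e^{(\lambda+o(1))t}$. The chosen cell is therefore typical with probability tending to one.

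In an irreducible finite-state model, take $g=\mathbf 1\{x'=y\}-\mathbb T_B(y|x)$ for each $y$. This shows that the state frequencies along the lineage approach the stationary law of $\mathbb T_B$, which is positive. Dividing by these frequencies, we find that the empirical distributions along the lineage tend in probability to $\pi_B$ and $\mathbb T_B$.

## 6. Summary and Discussion

We have derived the tree sampling theorem from Azuma's inequality, an approximately conserved quantity and a swap of division times. Table 1 compares this with the route through general branching processes.

**Table 1.** Ingredients of the two almost sure proofs.

| Task | Route through (7, 9) | Present proof |
|---|---|---|
| Several states | Embedded process on optional lines | No reduction |
| Identifying the limit | Key renewal theorem | Swap (Lemma 3) |
| Random fluctuations | Nerman's ratio theorem | Strong law in birth order (Lemmas 1 and 2) |
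| Lattice division times | Separate case | Same proof |

The swap also explains why the answer mixes the two processes. A cell's division time enters the sum that decides whether it is sampled, exactly as its ancestors' division times do, so it carries their bias. The states of its daughters do not enter that sum, so they are unbiased.

The heavier methods yield further information, such as the limit of $e^{-\lambda t}N(t)$ and rates of convergence, which the theorem does not require and this proof does not give. We make no claim for continuous models outside (A1)–(A3). These include the linear Gaussian model fitted to data in (2). That model is not an exact instance of Eq. [2] in any case, since it takes $\pi_B$ to be log-normal, whereas Eq. [2] forces $\pi_B$ to have an exponential moment.

## References

1. E. O. Powell, Growth rate and generation time of bacteria, with special reference to continuous culture. *J. Gen. Microbiol.* 15, 492–511 (1956).
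2. S. Nakashima, Y. Sughiyama, T. J. Kobayashi, Lineage EM algorithm for inferring latent states from cellular lineage trees. arXiv:1806.00215.
3. Y. Sughiyama, S. Nakashima, T. J. Kobayashi, Fitness response relation of a multitype age-structured population dynamics. *Phys. Rev. E* 99, 012413 (2019).
4. M. Hoffmann, A. Olivier, Nonparametric estimation of the division rate of an age dependent branching process. *Stochastic Process. Appl.* 126 (2016). arXiv:1412.5936.
5. A. Marguet, Uniform sampling in a structured branching population. *Bernoulli* 25 (2019).
6. K. B. Athreya, N. Kaplan, Convergence of the age distribution in the one-dimensional supercritical age-dependent branching process. *Ann. Probab.* 4, 38–50 (1976).
7. O. Nerman, On the convergence of supercritical general (C-M-J) branching processes. *Z. Wahrsch. Verw. Gebiete* 57, 365–395 (1981).
8. P. Jagers, General branching processes as Markov fields. *Stochastic Process. Appl.* 32, 183–212 (1989).
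9. A. Iksanov, M. Meiners, Rate of convergence in the law of large numbers for supercritical general multi-type branching processes. *Stochastic Process. Appl.* 125 (2015). arXiv:1401.1368.
10. E. Hewitt, L. J. Savage, Symmetric measures on Cartesian products. *Trans. Amer. Math. Soc.* 80, 470–501 (1955).
11. G. J. Székely, W.-B. Zeng, The Choquet–Deny convolution equation $\mu=\mu*\sigma$ for probability measures on Abelian semigroups. *J. Theoret. Probab.* 3 (1990).
12. R. A. Fisher, *The Genetical Theory of Natural Selection* (Clarendon Press, 1930).
13. K. Azuma, Weighted sums of certain dependent random variables. *Tôhoku Math. J.* 19, 357–367 (1967).
14. H.-O. Georgii, E. Baake, Supercritical multitype branching processes: the ancestral types of typical individuals. *Adv. Appl. Probab.* 35 (2003). arXiv:math/0302049.
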